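\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\renewcommand{\L}{\mathcal L}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{The Kalman condition for stochastic differential equations with nonlinear noise driven by one Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $n$-D equation $dX+AX\,dt=\sigma(X)\,dW+Bu\,dt$, where $W$ is a real Brownian motion and $\sigma$ is an arbitrary globally Lipschitz map. It is approximately controllable in probability, in every time, if and only if no proper $A$-invariant subspace $V$ contains the range of $B$ and has $\sigma(V)$ within bounded distance of $V$. Thus the Kalman rank condition suffices for every such $\sigma$. Under the Kalman condition, every equilibrium can be approached almost surely at any exponential rate. If in addition $\sigma$ is $C^{1,\beta}$ near the equilibrium, then the equilibrium is reached exactly, with probability one and in any prescribed time, by an adapted controller with bounded paths. In general this controller cannot be square integrable on $(0,T)\times\Omega$. With two Brownian motions, the Kalman condition implies neither approximate controllability in probability nor almost sure null controllability, even for smooth $\sigma$.
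\end{abstract}

\begin{keyword}
stochastic equation\sep controllability\sep Kalman condition\sep stabilization\sep Liouville theorem
\MSC[2020] 60H10\sep 93B05\sep 93E15\sep 49L25
\end{keyword}

\end{frontmatter}

\section{Introduction}

Consider in $\R^n$ the controlled It\^o equation
\begin{equation}\label{eq}
\begin{array}{l}
dX+AX\,dt=\sigma(X)\,dW+Bu\,dt,\quad t\ge0,\\
X(0)=x\in\R^n,
\end{array}
\end{equation}
under the hypotheses
\begin{enumerate}[(i)]
\item $A\in\L(\R^n)$ and $B\in\L(\R^m,\R^n)$.
\item $\sigma\colon\R^n\to\R^n$ is globally Lipschitz, with constant $L$.
\item $W$ is a real Brownian motion on $(\Omega,\F,\P)$, and $(\F_t)_{t\ge0}$ is its completed natural filtration.
\end{enumerate}
A \emph{controller} is a progressively measurable $\R^m$-valued process $u$ with a.s.\ locally integrable paths. It is \emph{bounded} if $|u|\le\rho$ for a deterministic constant $\rho$. The solution of \eqref{eq} is denoted by $X^{x,u}$, or simply by $X$. A point $y$ is an \emph{equilibrium} if $\sigma(y)=0$ and $Ay=B\bar u$ for some $\bar u\in\R^m$.

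When $\sigma=0$, controllability is equivalent to the Kalman rank condition
\begin{equation}\label{kalman}
\operatorname{rank}\,[B,AB,\dots,A^{n-1}B]=n.
\end{equation}
We are concerned with what becomes of this fact in the presence of noise.

\paragraph{Problem 1} For which $A,B,\sigma$ can every $x$ be steered in time $T$ close to a given target, with probability close to one? Can an equilibrium be reached exactly? In particular, is \eqref{kalman} enough?

\medskip
For linear $\sigma$ and controllers in $L^2((0,T)\times\Omega)$, the theory is based on duality with backward equations; see \cite{Pe,WYYY}. Approximate controllability in mean square was characterized in \cite{BQT,Go}, and L\"u and Wang \cite{LW} recently showed that the same criterion governs exact null controllability. That criterion does not follow from \eqref{kalman}; see Section \ref{s7}. Probabilistic notions of controllability for linear equations with additive noise were studied in \cite{Za,EK}. For nonlinear $\sigma$, finite-time stabilization is known under triangular structure assumptions \cite{AZF,KYMY}.

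The work closest to the present one is that of Barbu and Tubaro \cite{BT}. For invertible $B$, Lipschitz $\sigma$ and any number of Brownian motions, they use a relay feedback to reach a zero of $\sigma$ with high probability. Under \eqref{kalman} with $m<n$, they treat one Brownian motion and a linear $\sigma$ which satisfies an algebraic identity and takes its values in the range of $B$.

Compared with these works, the novelty here is that $\sigma$ is nonlinear and need not be related in any way to $A$ and $B$. The large excursions needed to use \eqref{kalman} may then create large noise in directions on which the controller does not act. We answer the first question of Problem 1 by a necessary and sufficient condition, which is implied by \eqref{kalman}. We answer the second affirmatively under \eqref{kalman} and a regularity assumption on $\sigma$ at the target point only. Without that assumption we obtain convergence at every exponential rate. We also show that the restriction to one Brownian motion cannot be removed from the controllability results.

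\section{The main results}

Let us say that a linear subspace $V\subset\R^n$ is \emph{trapping} for $\sigma$ if
\begin{equation}\label{trap}
B(\R^m)\subset V,\qquad AV\subset V,\qquad \sup_{w\in V}\operatorname{dist}(\sigma(w),V)<\infty.
\end{equation}
Condition \eqref{kalman} says that only $\R^n$ has the first two properties.

\begin{Theorem}\label{t1}
Under hypotheses {\rm(i)--(iii)}, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item The only subspace trapping for $\sigma$ is $\R^n$.
\item For all $T,\eps>0$, all $x\in\R^n$ and every $\F_T$-measurable random vector $\xi$, there is a bounded controller $u$ such that
\[
\P\big(|X^{x,u}(T)-\xi|>\eps\big)\le\eps.
\]
\item There are $T,R,p>0$ such that, for every $x\in\R^n$, some controller $u$ gives $\P(\min_{t\le T}|X^{x,u}(t)|\le R)\ge p$.
\end{enumerate}
In particular, \eqref{kalman} implies {\rm(b)} for every globally Lipschitz $\sigma$.
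\end{Theorem}

For exact controllability to an equilibrium $y$ we assume that, for $z$ near $0$,
\begin{equation}\label{tangent}
|\sigma(y+z)-\sigma_0(z)|\le C|z|^{1+\beta},
\end{equation}
where $0<\beta\le1$ and $\sigma_0(tz)=t\sigma_0(z)$ for all $t\ge0$, $z\in\R^n$. This holds with $\sigma_0=\sigma'(y)$ if $\sigma$ is $C^{1,\beta}$ near $y$. It also allows $\sigma$ to have a corner at $y$.

\begin{Theorem}\label{t2}
Assume {\rm(i)--(iii)} and let $y$ be an equilibrium at which \eqref{tangent} holds. Assume \eqref{kalman} or, more generally, that both $\sigma$ and $\sigma_0$ satisfy {\rm(a)}. Then for all $T>0$ and $x\in\R^n$ there is a controller $u$ such that
\begin{equation}\label{exact}
\sup_{t\le T}|u(t)|<\infty,\qquad X^{x,u}(T)=y,\qquad\P\text{-a.s.}
\end{equation}
Moreover, there are $C,\gamma>0$ such that, for $r$ small and $|x-y|\le r$, some controller with $|u-\bar u|\le r^{1/2}$ gives
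\begin{equation}\label{local}
\P\big(X^{x,u}(t)=y\ \text{ for all }t\ge Cr^\gamma\big)\ge1-Cr^\gamma.
\end{equation}
\end{Theorem}

Truncating the controller in \eqref{exact} at level $\rho$ gives bounded controllers which reach $y$ at time $T$ with probability tending to one as $\rho\to\infty$. This is exact controllability with high probability, the notion used in \cite{BT}.

The next result does not need \eqref{tangent}.

\begin{Theorem}\label{t3}
Assume {\rm(i)--(iii)} and \eqref{kalman}, and let $y$ be an equilibrium. For every $\mu>0$ there are $C,\alpha>0$, depending only on $A,B,L,\mu$, such that for each $x\in\R^n$ some controller $u$ gives
\begin{equation}\label{stab}
\P\Big(\sup_{t\ge0}e^{\mu t}\big(|X^{x,u}(t)-y|+|u(t)-\bar u|\big)>\rho\Big)\le C\Big(\frac{|x-y|}{\rho}\Big)^{\alpha},\quad\forall\rho>0.
\end{equation}
\end{Theorem}

The idea of the proofs is to show that a value function is constant by enlarging the subspace $V$ along which it is constant. Place the state at the far points $\pm w\in V$. Modulo $V$, the equation then looks like a Brownian motion with constant drift $\mp a$ and constant noise direction $s_\pm$. The drifts cancel when the two cases are combined. What remains is a Brownian motion in the span of $s_+$ and $s_-$, which has dimension at most two, and this motion is recurrent. With two Brownian motions the span can have dimension four, which leads to the counterexample of Section \ref{s6}.

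Several ingredients are classical. Enlarging the set of available directions by large controls is the saturation method of geometric control \cite{JK}. Using a large noise until it hits a prescribed level goes back to Dudley \cite{Du}. That unbounded volatility forces concavity of a supersolution is known from super-replication problems \cite{CPT}. Viscosity supersolutions were applied to stochastic stabilization in \cite{Ce}.

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\partial_e=\langle e,\nabla\rangle$. The letter $C$ denotes constants which may change from line to line.

\section{Proof of Theorem \ref{t1}}

A \emph{strategy} is a pair $(u,\theta)$ consisting of a bounded controller and a bounded stopping time, both regarded as functionals of the path of $W$. If $\tau$ is a bounded stopping time, then $W(\tau+\cdot)-W(\tau)$ is a Brownian motion independent of $\F_\tau$. At time $\tau$ we may therefore start a new strategy, selected from a countable list by an $\F_\tau$-measurable rule. Conditionally on $\F_\tau$, the continuation is the solution which starts from $X(\tau)$ under the selected strategy. All concatenations below are of this kind.

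We use the standard estimates
\begin{gather}
\E\sup_{t\le T}|X^{x,u}(t)|^q\le Ce^{CT}(|x|+|\sigma(0)|+\rho)^q,\qquad q\ge2,\ |u|\le\rho,\label{mom}\\
\E\sup_{t\le T}|X^{x,u}(t)-X^{x',u}(t)|^2\le Ce^{CT}|x-x'|^2,\label{cont}
\end{gather}
where $C$ depends only on $A,B,L,q$.

Let $v\colon\R^n\to\R$ be lower semicontinuous (l.s.c.). We call $(x,\phi)$ a \emph{contact pair} for $v$ if $\phi$ is $C^2$ near $x$ and $v-\phi$ has a local minimum at $x$. For $\lambda>0$ and $0<\rho\le\infty$, we call $v$ a \emph{$(\lambda,\rho)$-supersolution} if every contact pair satisfies
\begin{equation}\label{super}
\langle Bc-Ax,\nabla\phi(x)\rangle+\tfrac12\langle\nabla^2\phi(x)\sigma(x),\sigma(x)\rangle\le\lambda,\qquad\forall c\in\R^m,\ |c|\le\rho.
\end{equation}
A \emph{supersolution} is a $(\lambda,\infty)$-supersolution for some $\lambda$.

Given $y\in\R^n$, $r,\lambda>0$ and $0<\rho\le\infty$, set $g(x)=\min\{1,(2-|x-y|/r)^+\}$ and
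\begin{equation}\label{value}
J(x;u,\theta)=\E\big[e^{-\lambda\theta}g(X^{x,u}(\theta))\big],\qquad v(x)=\sup J(x;u,\theta),
\end{equation}
where the supremum is over all strategies with $|u|\le\rho$. We collect the dynamic programming facts that we need.

\begin{Lemma}\label{l1}
The function $v$ in \eqref{value} has the following properties.
\begin{enumerate}[\rm1.]
\item It is l.s.c., $0\le v\le1$, and $v(x)=1$ for $|x-y|\le r$. If $\lambda\ge|A|+L^2/2$, it is Lipschitz with constant $1/r$.
\item $v(x)\ge\E[e^{-\lambda\theta}v(X^{x,u}(\theta))]$ for every strategy with $|u|\le\rho$.
\item It is a $(\lambda,\rho)$-supersolution.
\item Let $\delta>0$, $0<h\le1/\lambda$, and let $v\ge1-\delta$ on a compact set $Q$. There are finitely many strategies with $|u|\le\rho$ and $\theta\le h$ such that, for each $x\in Q$, one of them (chosen in a Borel way) gives
\[
\P\big(|X^{x,u}(\theta)-y|\ge2r\big)\le\frac{4\delta}{\lambda h}.
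\]
\end{enumerate}
\end{Lemma}

\begin{proof}
1. By \eqref{cont} each $J(\cdot\,;u,\theta)$ is continuous, so $v$ is l.s.c. Taking $\theta=0$ gives $g\le v\le1$. If $\lambda\ge|A|+L^2/2$, then $e^{-2\lambda t}|X^{x,u}(t)-X^{x',u}(t)|^2$ is a supermartingale, so each $J(\cdot\,;u,\theta)$ has Lipschitz constant $1/r$.

2. By Lindel\"of's theorem, $v=\sup_iJ_i$ for a sequence of payoffs $J_i=J(\cdot\,;u_i,\theta_i)$. Follow $(u,\theta)$ by the strategy which maximizes $J_i(X(\theta))$ over $i\le k$. This gives $v(x)\ge\E[e^{-\lambda\theta}\max_{i\le k}J_i(X(\theta))]$. Now let $k\to\infty$.

3. Let $(x,\phi)$ be a contact pair with $\phi(x)=v(x)$. Since $v\ge0$, after multiplying by a cutoff we may assume that $\phi\in C^2_c(\R^n)$ and $\phi\le v$ everywhere. Part 2 with $u\equiv c$ gives $\phi(x)\ge e^{-\lambda h}\E\phi(X(h))$. Apply It\^o's formula, divide by $h$, let $h\to0$, and use $\phi(x)\le1$.

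4. Finitely many of the open sets $\{J(\cdot\,;u,\theta)>1-2\delta\}$ cover $Q$. Choose the first one containing $x$. On the event $\{\theta>h\}\cup\{|X(\theta)-y|\ge2r\}$ we have $e^{-\lambda\theta}g(X(\theta))\le1-\lambda h/2$. This event therefore has probability at most $4\delta/(\lambda h)$. Finally replace $\theta$ by $\theta\wedge h$.
\end{proof}

For a function $v$ on $\R^n$, define the linear subspace
\[
V(v)=\{e\in\R^n:\ v(x+te)=v(x)\ \text{ for all }x\in\R^n,\ t\in\R\}.
\]
We have

\begin{Proposition}\label{p1}
Let $v$ be a supersolution with $v(x)\ge-C\log(2+|x|)$. Let $V=V(v)$ and let $\pi$ be the orthogonal projection onto $V^\perp$. Then $B(\R^m)\subset V$ and
\begin{equation}\label{sqrt}
\sup_{w\in V}\frac{|\pi\sigma(w)|^2}{1+|w|}<\infty.
\end{equation}
If in addition either $v^-(x)=o(\log|x|)$ as $|x|\to\infty$, or $\sigma(V)\subset V$, then $V$ is trapping for $\sigma$.
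\end{Proposition}

We first deduce Theorem \ref{t1} and then prove the proposition. Unbounded supersolutions will be needed only in Section \ref{s5}.

\medskip
\noindent(a)$\Rightarrow$(b). Take $\rho=\infty$ in \eqref{value}. By Lemma \ref{l1} and Proposition \ref{p1}, $V(v)$ is trapping, so it equals $\R^n$. Hence $v\equiv1$ for all $y,r,\lambda$. Part 4 of Lemma \ref{l1}, with $\lambda=1/h$, gives the following property.

\begin{enumerate}
\item[(R)] For every compact $Q$, every $y\in\R^n$ and all $r,h,\delta>0$, finitely many strategies with $\theta\le h$ suffice to achieve $\P(|X^{x,u}(\theta)-y|\le r)\ge1-\delta$ for all $x\in Q$.
\end{enumerate}

Let $T,\eps,x,\xi$ be given. Since $\F_T$ is generated by $\bigcup_{t<T}\F_t$, there are $T'<T$ and an $\F_{T'}$-measurable $\xi'$ with finitely many values such that $\P(|\xi-\xi'|>\eps/3)\le\eps/4$. Choose a compact $Q$ which contains $X^{x,0}([0,T])$ with probability at least $1-\eps/4$. Choose $h\le T-T'$ so small that an uncontrolled solution, started within distance $\eps$ of a value of $\xi'$, moves by more than $\eps/3$ during a time $h$ with probability at most $\eps/4$.

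Use $u=0$ up to time $T-h$. If $X(T-h)\in Q$, apply (R) with $y=\xi'$, $r=\eps/3$, $\delta=\eps/4$. Use $u=0$ at all other times. This bounded controller satisfies (b).

\medskip
\noindent(b)$\Rightarrow$(c). Take $\xi=0$.

\medskip
\noindent(c)$\Rightarrow$(a). Suppose that $V\ne\R^n$ is trapping. Let $\pi$ be the projection onto $V^\perp$ and $Z=\pi X$. For any controller,
\[
dZ+\pi AZ\,dt=\pi\sigma(X)\,dW,\qquad|\pi\sigma(X)|\le|\pi\sigma(X-Z)|+L|Z|\le C(1+|Z|).
\]
By It\^o's formula, $e^{-Ct}(1+|Z(t)|^2)^{-1}$ is a supermartingale for some $C$ independent of $x$ and $u$. Therefore
\[
\P\Big(\min_{t\le T}|X(t)|\le R\Big)\le e^{CT}\,\frac{1+R^2}{1+|\pi x|^2},
\]
which contradicts (c) as $|\pi x|\to\infty$.\qed

\medskip
For Proposition \ref{p1} we need a form of the Liouville theorem in dimensions one and two.

\begin{Lemma}\label{l2}
Let $v$ be l.s.c.\ with $v(x)\ge-C\log(2+|x|)$. Suppose that $\mathcal D\phi(x)\le0$ for all contact pairs, where one of the following holds.
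\begin{enumerate}[\rm1.]
\item $E=\R e$ with $e\ne0$, and $\mathcal D\phi=|\partial_e\phi|$ or $\mathcal D\phi=\partial_e^2\phi$.
\item $E$ is a plane with basis $e,e'$, $\mathcal D\phi=\partial_e^2\phi+\partial_{e'}^2\phi$, and $v^-(x)=o(\log|x|)$.
\end{enumerate}
Then $E\subset V(v)$.
\end{Lemma}

\begin{proof}
Suppose that $x_1-x_0\in E$ and $v(x_0)-v(x_1)=3\delta>0$. Take affine coordinates $(x',x'')$ with origin $x_0$, in which $x'$ are the coordinates along the given basis of $E$. By lower semicontinuity there is $0<r<|x_1'|$ such that $v\ge v(x_1)+2\delta$ for $|x'|,|x''|\le r$.

For $|x'|\ge r$ put $\psi(x')=|x'|^{1/2}$ in case 1. In case 2 put $\psi(x')=s+\sqrt{1+s}$, where $s=\log(|x'|/r)$. In both cases $\psi\ge0$ and $\mathcal D(-\psi)>0$. Choose $\kappa>0$ with $\kappa\psi(x_1')\le\delta$. Choose $k>0$ so large that $v+k|x''|^2\ge v(x_1)+2\delta$ on $\{|x'|=r\}$.

On $\{|x'|\ge r\}$ the function $F=v+\kappa\psi(x')+k|x''|^2$ is l.s.c., and it tends to $+\infty$ at infinity by the growth assumptions. Its minimum is at most $F(x_1)\le v(x_1)+\delta$, so it is attained at a point $\hat x$ with $|\hat x'|>r$. Then $\phi=-\kappa\psi(x')-k|x''|^2$ forms a contact pair with $\hat x$, and $\mathcal D\phi(\hat x)>0$. This is a contradiction.
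\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Since $c$ is arbitrary in \eqref{super}, every contact pair satisfies $B^*\nabla\phi(x)=0$. Lemma \ref{l2} gives $B(\R^m)\subset V$.

Let $(x,\phi)$ be a contact pair and put $\tilde\phi(z)=\phi(x+\pi(z-x))$. Since $v(z)=v(x+\pi(z-x))$, the pair $(x+w,\tilde\phi)$ is a contact pair for every $w\in V$. Hence
\begin{equation}\label{shift}
-\langle\pi A(x+w),\nabla\phi(x)\rangle+\tfrac12\langle\nabla^2\phi(x)\,\pi\sigma(x+w),\pi\sigma(x+w)\rangle\le\lambda,\quad\forall w\in V.
\end{equation}
Set
\[
\nu(w)=|\pi Aw|+|\pi\sigma(w)|^2+|\pi\sigma(-w)|^2.
\]
Consider any sequence $w_k\in V$ with $\nu_k=\nu(w_k)\to\infty$. Along a subsequence,
\[
\frac{\pi Aw_k}{\nu_k}\to a,\qquad\frac{\pi\sigma(\pm w_k)}{\sqrt{\nu_k}}\to s_\pm,
\]
where
\begin{equation}\label{norm}
a,s_+,s_-\in V^\perp,\qquad|a|+|s_+|^2+|s_-|^2=1.
\end{equation}
Since $|\sigma(x\pm w_k)-\sigma(\pm w_k)|\le L|x|$, we also have $\pi\sigma(x\pm w_k)/\sqrt{\nu_k}\to s_\pm$ for every $x$. Put $w=\pm w_k$ in \eqref{shift}, divide by $\nu_k$ and let $k\to\infty$. We obtain
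\begin{equation}\label{two}
-\partial_a\phi(x)+\tfrac12\partial_{s_+}^2\phi(x)\le0,\qquad\partial_a\phi(x)+\tfrac12\partial_{s_-}^2\phi(x)\le0,
\end{equation}
with the same vectors $a,s_\pm$ for all contact pairs.

If \eqref{sqrt} fails, choose $w_k$ with $|\pi\sigma(w_k)|^2/(1+|w_k|)\to\infty$. Then $a=0$. By \eqref{two} and case 1 of Lemma \ref{l2}, both $s_\pm$ belong to $V$. This contradicts \eqref{norm}.

Now assume one of the two additional conditions, and suppose that $\nu$ is unbounded on $V$. We claim that $s_+=s_-=0$. This is clear if $\sigma(V)\subset V$. If $v^-(x)=o(\log|x|)$, add the inequalities in \eqref{two} to get
\[
\partial_{s_+}^2\phi(x)+\partial_{s_-}^2\phi(x)\le0.
\]
Apply case 1 of Lemma \ref{l2} if $s_+,s_-$ span a line, and case 2 if they span a plane. This gives $s_\pm\in V\cap V^\perp$ and proves the claim.

Then \eqref{two} reduces to $\partial_a\phi(x)=0$, so $a\in V$ by Lemma \ref{l2}. This again contradicts \eqref{norm}. Hence $\nu$ is bounded on $V$. Thus $\pi\sigma$ is bounded on $V$ and, by linearity, $\pi A=0$ on $V$.
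\end{proof}

\begin{Remark}
The same proof covers $dX=f(X,u)\,dt+\sigma(X,u)\,dW$ with bounded controllers. Here $f,\sigma$ are continuous and Lipschitz in $x$ uniformly in $u$, and $f(x,c)+f(-x,-c)$ is assumed bounded. Condition (a) becomes: for each proper subspace $V$, the map $(\pi f,\pi\sigma)$ is unbounded on $V\times\R^m$. One uses $\nu(w,c)=|\pi f(w,c)|+|\pi\sigma(w,c)|^2+|\pi\sigma(-w,-c)|^2$ to arrive at \eqref{two}.
\end{Remark}

\section{Proof of Theorem \ref{t2}}

Condition (a) is unchanged when $\sigma$ is replaced by $\sigma(y+\cdot)$. Passing to $X-y$ and $u-\bar u$, we may assume $y=0$ and $\bar u=0$. The map $\sigma_0(z)=\lim_{t\downarrow0}\sigma(tz)/t$ has Lipschitz constant $L$. Hence \eqref{tangent} holds for all $z\in\R^n$, with a larger $C$.

Exact controllability requires a polynomial bound on the cost of approximate controllability. We establish it for the tangent equation
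\begin{equation}\label{eqY}
dY+AY\,dt=\sigma_0(Y)\,dW+Bu\,dt.
\end{equation}
Let $v_{\eps,\rho}$ be the function \eqref{value} for \eqref{eqY}, with $y=0$, $r=\eps$ and $\lambda=1/\eps$.

\begin{Proposition}\label{p2}
If $\sigma_0$ satisfies {\rm(a)}, there is $p>0$ such that $v_{\eps,\eps^{-p}}\ge1-\eps$ on the closed unit ball, for all small $\eps$.
\end{Proposition}

Granting this for the moment, we prove the theorem. By part 4 of Lemma \ref{l1}, finitely many strategies with $|u|\le\eps^{-p}$ and $\theta\le\eps$ give $\P(|Y(\theta)|\ge2\eps)\le4\eps$ from all points of the unit ball. Put
\[
\gamma=\frac{\beta}{2+2p},\qquad\eps=r^\gamma,
\]
where $r<1$ is small. Then $r\eps^{-p}\le r^{1/2}$ and $(r\eps^{-p})^{1+\beta}\le r\eps^2$.

For $|x|\le r$, take the strategy $(u,\theta)$ associated with $x/r$. Let $X$ and $Y$ solve \eqref{eq} and \eqref{eqY} from $x$ with the controller $ru$. By homogeneity, $\P(|Y(\theta)|\ge2r\eps)\le4\eps$. Moreover
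\[
|\sigma(X)-\sigma_0(Y)|\le L|X-Y|+C|Y|^{1+\beta}.
\]
Doob's inequality, Gronwall's lemma and \eqref{mom} therefore give
\[
\E\sup_{t\le1}|X(t)-Y(t)|^2\le C\,\E\sup_{t\le1}|Y(t)|^{2+2\beta}\le Cr^2\eps^4.
\]
Thus $\P(|X(\theta)-Y(\theta)|>r\eps)\le C\eps^2$. For all small $r$ and all $|x|\le r$, we have obtained a strategy for \eqref{eq}, taken from a finite list depending on $r$, such that
\begin{equation}\label{half}
|u|\le r^{1/2},\qquad\theta\le r^\gamma,\qquad\P(|X(\theta)|>r/2)\le5r^\gamma.
\end{equation}

Apply \eqref{half} successively with the radii $r_j=2^{-j}r$, $j\ge0$. If a step ends with $|X|>r_j/2$, use $u=0$ from then on. The total duration is at most $\sum_jr_j^\gamma\le Cr^\gamma$, and the probability that some step fails is at most $5\sum_jr_j^\gamma\le Cr^\gamma$. If no step fails, the switching times increase to a stopping time $\theta_\infty$, after which we use $u=0$. The resulting controller is bounded, so $X$ is continuous. On the event of no failure, $X(\theta_\infty)=0$, and $X$ stays at $0$ because $\sigma(0)=0$. This proves \eqref{local}.

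Now combine \eqref{local} with (R), which holds because $\sigma$ satisfies (a). For every $h>0$ and every closed ball $Q$, we can achieve $X(h)=0$ with probability at least $1/2$ from all points of $Q$, with a bound on $|u|$ depending only on $h$ and $Q$.

Put $t_j=T(1-2^{-j})$. If $X(t_j)=0$, use $u=0$ on $[t_j,T]$. Otherwise make such an attempt on $[t_j,t_{j+1})$, where $Q$ is the smallest ball with center $0$ and integer radius which contains $X(t_j)$. Then $\P(X(t_j)\ne0)\le2^{-j}$. Almost surely only finitely many attempts are made, and \eqref{exact} follows.\qed

\begin{proof}[Proof of Proposition \ref{p2}]
Write $v=v_{\eps,\rho}$. Call $e\in\R^n$ \emph{free} if for every integer $k\ge1$ there is $p$ such that, for all small $\eps$ and all $\rho\ge\eps^{-p}$,
\[
|v(x+te)-v(x)|\le\eps^k\quad\text{for }|x|,|t|\le\eps^{-k}.
\]
Since $k$ is arbitrary, the free vectors form a linear subspace $V$. Decomposing along a basis of $V$ we see that, with the same quantifiers,
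\begin{equation}\label{free}
|v(x+w)-v(x)|\le\eps^k\quad\text{for }w\in V,\ |x|,|w|\le\eps^{-k}.
\end{equation}
As $v(0)=1$, it is enough to show that $V=\R^n$.

To prove that a vector $e$ is free, it suffices to show the following for each $k$. With $R=\eps^{-k}$, for a suitable $p$, all small $\eps$ and all $\rho\ge\eps^{-p}$,
\begin{equation}\label{goal}
v(x)\ge v(x+te)-C/R\quad\text{for }|x|,|t|\le R.
\end{equation}
Here and below $C$ is independent of $\eps,\rho,x,t$. Indeed, one then applies \eqref{goal}, with $k+1$ in place of $k$, to $(x,t)$ and to $(x+te,-t)$.

Fix $k$. By \eqref{free} with exponent $8k$, we can choose $p\ge8k$ so that
\begin{equation}\label{remove}
|v(z+w)-v(z)|\le1/R\quad\text{for }w\in V,\ |z|,|w|\le R^8.
\end{equation}
By Lemma \ref{l1}, for small $\eps$ the function $v$ has Lipschitz constant at most $R$, and
\begin{equation}\label{dpp}
v(Y(0))\ge\E v(Y(\theta))-Rh\quad\text{if }\theta\le h,\ |u|\le\rho.
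\end{equation}
For $u=0$ and $h\le1$, estimate \eqref{mom} and Doob's inequality give
\begin{equation}\label{short}
\Big\|\sup_{s\le h}|Y(s)-Y(0)|\Big\|_2\le C\sqrt h\,|Y(0)|.
\end{equation}

\emph{Step 1: $B(\R^m)\subset V$.} Let $e=Bc$. Take $Y(0)=x$, $h=R^{-6}$ and $u=tc/h$. Then $|u|\le R^8\le\rho$ for small $\eps$. Since $\int_0^h|Bu|\,ds\le CR$, Gronwall's lemma gives $\|Y(s)\|_2\le CR$ on $[0,h]$. Hence
\[
\|Y(h)-x-te\|_2\le CR\sqrt h=CR^{-2}.
\]
Now \eqref{dpp} and the Lipschitz bound give \eqref{goal}.

\emph{Step 2: $\sigma_0(V)\subset V$.} Let $w\in V$ and $e=\sigma_0(w)$. Take
\[
M=R^6,\qquad h=R^{-8},\qquad Y(0)=x+Mw,\qquad u=0,
\]
and let $\theta=h\wedge\inf\{s:MW(s)=t\}$. By the reflection principle,
\[
\P(MW(\theta)\ne t)\le\frac{|t|}{M\sqrt h}\le\frac1R.
\]
By \eqref{short}, $\|Y(s)-Mw\|_2\le CR^2$ on $[0,h]$. Since $\sigma_0(Mw)=Me$, we have $Y(\theta)=x+Mw+MW(\theta)e+\zeta$, where
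\[
\zeta=-\int_0^\theta AY\,ds+\int_0^\theta\big(\sigma_0(Y)-\sigma_0(Mw)\big)\,dW.
\]
Thus $\|\zeta\|_2\le C(hM+\sqrt h\,R^2)\le CR^{-2}$. Using \eqref{dpp} and $0\le v\le1$, we get
\[
v(x+Mw)\ge v(x+te+Mw)-C/R.
\]
By \eqref{remove} we may delete $Mw$ on both sides, which gives \eqref{goal}.

\emph{Step 3: $AV\subset V$.} Let $w\in V$ and $e=-Aw$. Take
\[
M=R^6,\qquad h=1/M,\qquad Y(0)=x+tMw,\qquad u=0.
\]
By \eqref{short}, $\|Y(s)-tMw\|_2\le CR^4$ on $[0,h]$. Let $\pi$ be the projection onto $V^\perp$. For $s\le h$,
\[
\pi Y(s)=\pi x+sMt\,\pi e-\int_0^s\pi A(Y-tMw)\,ds'+\int_0^s\pi\sigma_0(Y)\,dW.
\]
The first integral has $L^2(\Omega)$ norm at most $ChR^4=CR^{-2}$. By Step 2, $\pi\sigma_0(Y-\pi Y)=0$, so $|\pi\sigma_0(Y)|\le L|\pi Y|$. Gronwall's lemma then gives $\|\pi Y(s)\|_2\le CR$. Hence the second integral has norm at most $CR\sqrt h=CR^{-2}$. It follows that
\[
Y(h)=x+te+w'+\zeta,\qquad\|\zeta\|_2\le CR^{-2},
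\]
where $\zeta=\pi(Y(h)-x-te)$ and $w'$ is a $V$-valued random vector with $\|w'\|_2\le CR^7$. In particular $\P(|w'|>R^8)\le CR^{-2}$. Apply \eqref{dpp}, and use \eqref{remove} to delete $tMw$ on the left and $w'$ on the right. This gives \eqref{goal}.

The three steps show that $V$ is trapping for $\sigma_0$. Hence $V=\R^n$.
\end{proof}

\section{Proof of Theorem \ref{t3}}\label{s5}

Again let $y=0$ and $\bar u=0$. Denote by $\mathcal S$ the set of maps $\sigma$ with Lipschitz constant at most $L$ and $\sigma(0)=0$. It is compact for locally uniform convergence, and it is invariant under the scaling $\sigma^r(x)=\sigma(rx)/r$. If $v$ is a $(\lambda,\rho)$-supersolution for $\sigma$, then $v(r\,\cdot)$ is a $(\lambda,\rho/r)$-supersolution for $\sigma^r$. For an l.s.c.\ function $v$ put
\[
I_j(v)=\min_{|x|\le2^j}v(x),\qquad D_j(v)=I_{j-1}(v)-I_j(v)\ge0.
\]
We have the following estimate, uniform over $\mathcal S$.

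\begin{Proposition}\label{p3}
Assume \eqref{kalman} and let $0<\delta<1$. There is an integer $K\ge1$, depending only on $A,B,L,\delta$, such that for all $\sigma\in\mathcal S$, all $\lambda>0$ and every $(\lambda,K)$-supersolution $v$,
\[
D_0(v)\le\delta\max\{\lambda,D_0(v),D_1(v),\dots,D_K(v)\}.
\]
\end{Proposition}

We deduce the theorem first. Let $C_0$ be the constant in \eqref{mom} for $q=2$. Fix $\delta>0$ with
\[
4\sqrt\delta\le\tfrac1{40},\qquad C_0\sqrt\delta\le1,\qquad\mu\sqrt\delta\le\tfrac14\log2,
\]
and take $K$ from Proposition \ref{p3}. The integer $N\ge4$ below will be large, depending only on $A,B,L,\mu$.

For $\sigma\in\mathcal S$, let $v$ be the function \eqref{value} with $y=0$, $r=1$, $\lambda=1/N$ and $\rho=K4^N$. Write $D_j=D_j(v)\le1$. Applying the proposition to $v(2^j\cdot)$, we find
\[
D_j\le\delta\max\{1/N,D_j,\dots,D_{j+K}\},\qquad0\le j\le2N.
\]
For $j\le N$ this inequality can be iterated $\lfloor N/K\rfloor$ times. For large $N$ we obtain
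\[
D_j\le\max\{\delta/N,\delta^{\lfloor N/K\rfloor}\}=\delta/N,\qquad0\le j\le N.
\]
Since $I_0(v)=1$, it follows that $v\ge1-\delta$ on $\{|x|\le2^N\}$.

Apply part 4 of Lemma \ref{l1} on this ball, with $h=\sqrt\delta N$. It gives strategies for which $\P(|X(\theta)|\ge2)\le4\sqrt\delta\le1/40$. We also interrupt them as soon as $|X|=2^{3N}$. By \eqref{mom}, this happens with probability at most $CK^2e^N4^{-N}$, which is at most $1/40$ for large $N$.

Given $r>0$, apply this construction to $\sigma^{2^{-N}r}$ and scale back. We obtain a \emph{round of radius $r$} for \eqref{eq}. It starts from any $|x|\le r$ and lasts at most $\sqrt\delta N$. During the round,
\begin{equation}\label{round}
|X|\le4^Nr,\qquad|u|\le K2^Nr.
\end{equation}
With probability at least $19/20$ the round is successful, meaning that it ends with $|X|\le2^{1-N}r$.

Let $x\ne0$, the case $x=0$ being trivial. Perform successive rounds of radii $r_0=|x|,r_1,r_2,\dots$, where $r_{k+1}=2^{1-N}r_k$ after a success and $r_{k+1}=4^Nr_k$ otherwise. Put $\Lambda_k=2^{kN/4}r_k$. Since
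\[
2^{1/N-3/4}+\tfrac1{20}\,2^{9/4}<1,
\]
the sequence $\Lambda_k^{1/N}$ is a nonnegative supermartingale. Hence
\begin{equation}\label{tail}
\P\Big(\sup_k\Lambda_k>\rho\Big)\le(|x|/\rho)^{1/N},\qquad\forall\rho>0.
\end{equation}
During the round of radius $r_k$ we have $t\le(k+1)\sqrt\delta N$, so $e^{\mu t}\le2^{(k+1)N/4}$. By \eqref{round},
\[
e^{\mu t}\big(|X(t)|+|u(t)|\big)\le C\Lambda_k.
\]
By \eqref{tail}, almost surely $u$ has bounded paths and $r_k\to0$. If the rounds accumulate at a finite time, then $X$ vanishes at that time, and we use $u=0$ afterwards. Thus \eqref{stab} holds with $\alpha=1/N$.\qed

\begin{proof}[Proof of Proposition \ref{p3}]
Call a pair $(\sigma,v)$ \emph{exceptional} if $\sigma\in\mathcal S$ and $v$ is a nonconstant supersolution for $\sigma$ with $\sup_{j\ge0}D_j(v)<\infty$.

\emph{Step 1: compactness.} Let $\sigma_k\in\mathcal S$ and let $v_k$ be a $(1,k)$-supersolution for $\sigma_k$, with
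\begin{equation}\label{seq}
D_j(v_k)\le1\quad(0\le j\le k),\qquad\inf_kD_0(v_k)>0.
\end{equation}
We show that there is an exceptional pair $(\sigma_\infty,v_\infty)$ such that $\sigma_\infty$ is a subsequential limit of $\sigma_k$ and $V(v_\infty)\supset\bigcap_kV(v_k)$.

Put $\tilde v_k=\min\{v_k-I_{-1}(v_k),0\}$. This is still a $(1,k)$-supersolution. Indeed, let $(x,\phi)$ be a contact pair for $\tilde v_k$. If $v_k(x)\le I_{-1}(v_k)$, it is a contact pair for $v_k$. Otherwise $\tilde v_k(x)=0\ge\tilde v_k$, so $\phi$ has a local maximum at $x$ and the left side of \eqref{super} is nonpositive.

We have $\tilde v_k=0$ on $\{|x|\le1/2\}$ and $D_j(\tilde v_k)=D_j(v_k)$ for $j\ge0$. In particular $-(j+1)\le\tilde v_k\le0$ on $\{|x|\le2^j\}$ for $j\le k$. Pass to a subsequence along which $\sigma_k\to\sigma_\infty$ and $I_j(\tilde v_k)\to\bar I_j$ for every $j\ge-1$. Set
\[
v_\infty(x)=\liminf_{k\to\infty,\ x'\to x}\tilde v_k(x').
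\]
This function is finite and l.s.c., and it is invariant along $\bigcap_kV(v_k)$.

We use the standard stability property of lower relaxed limits \cite[Section 6]{CIL}: if $v_\infty-\phi$ has a strict local minimum at $x$, then along a subsequence $\tilde v_k-\phi$ has local minima at points $x_k\to x$. Any contact can be made strict by subtracting $|\cdot-x|^4$ from $\phi$. Passing to the limit in \eqref{super}, we see that $v_\infty$ is a $(1,\infty)$-supersolution for $\sigma_\infty$.

Finally, $\bar I_{j+1}\le I_j(v_\infty)\le\bar I_j$. Hence $D_j(v_\infty)\le2$ for $j\ge0$, and $I_0(v_\infty)\le\bar I_0<0=v_\infty(0)$. The pair is exceptional.

\emph{Step 2: there are no exceptional pairs.} Otherwise choose one, $(\sigma,v)$, for which $V=V(v)$ has maximal dimension. Then $V\ne\R^n$ and $v(x)\ge-C\log(2+|x|)$. By \eqref{kalman}, $V$ is not trapping for any noise coefficient.

If $D_j(v)\to0$, then $v^-(x)=o(\log|x|)$, and Proposition \ref{p1} shows that $V$ is trapping. So there is a sequence $j_k\to\infty$ with $\inf_kD_{j_k}(v)>0$. For a large constant $D$, Step 1 applies to
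\[
v_k=D^{-1}v(2^{j_k}\cdot),\qquad\sigma_k=\sigma^{2^{j_k}}.
\]
It gives an exceptional pair $(\sigma_\infty,v_\infty)$ with $V(v_\infty)\supset V$. By maximality, $V(v_\infty)=V$. By \eqref{sqrt}, for every $w\in V$,
\[
|\pi\sigma_k(w)|\le C\,2^{-j_k}\big(1+2^{j_k}|w|\big)^{1/2}\to0.
\]
Thus $\sigma_\infty(V)\subset V$. Proposition \ref{p1}, applied to $v_\infty$, shows that $V$ is trapping for $\sigma_\infty$. This is a contradiction.

\emph{Step 3.} If the proposition were false for some $\delta$, there would be a counterexample $(\sigma_k,\lambda_k,v_k)$ for each $K=k$. After dividing $v_k$ by $\max\{\lambda_k,D_0(v_k),\dots,D_k(v_k)\}$, we obtain $(1,k)$-supersolutions satisfying \eqref{seq}. This contradicts Steps 1 and 2.
\end{proof}

\section{The case of several Brownian motions}\label{s6}

In this section $W=(W_1,\dots,W_d)$ is a $d$-dimensional Brownian motion and $\sigma$ takes its values in $\L(\R^d,\R^n)$. We have

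\begin{Theorem}\label{t4}
Let $d=2$, $n=6$, $m=1$, and let $(A,B)$ be the chain of six integrators, which satisfies \eqref{kalman}. For all $T,\eps>0$ there are a globally Lipschitz $C^\infty$ map $\sigma$, vanishing near $0$, and a point $x\in\R^6$ such that, for every controller $u$,
\[
\P\Big(\min_{t\le T}|X^{x,u}(t)|\le1\Big)\le\eps.
\]
\end{Theorem}

\begin{proof}
Let $\chi\in C^\infty(\R)$ satisfy $\chi(s)=0$ for $s\le1$ and $\chi(s)=\sqrt s$ for $s\ge2$. Consider
\begin{equation}\label{chain}
\begin{aligned}
dX_0&=u\,dt,&dX_1&=X_0\,dt,\\
dX_2&=X_1\,dt+\chi(X_0)\,dW_1,&dX_3&=X_2\,dt+\chi(X_0)\,dW_2,\\
dX_4&=X_3\,dt+\chi(-X_0)\,dW_1,\quad&dX_5&=X_4\,dt+\chi(-X_0)\,dW_2.
\end{aligned}
\end{equation}
Write $z=(s,p,q)$ with $s=x_1$, $p=(x_2,x_3)$ and $q=(x_4,x_5)$. Let $G_a(p)=a^{-1}e^{-|p|^2/(2a)}$, so that $\partial_aG_a=\frac12\Delta G_a$ on $\R^2$. Fix a nonzero function $0\le\eta\in C_c^\infty(-1,1)$ and define
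\[
U(z)=\int_1^\infty\!\!\int_1^\infty G_a(p)\,G_b(q)\,\eta(s+a-b)\,da\,db.
\]
For $a\ge1$, each derivative of $G_a$ in $p$ is bounded by $C/a$. Also $(ab)^{-1}\le a^{-2}+b^{-2}$. Hence $U$ is smooth, positive and bounded, with bounded derivatives. By dominated convergence, $U(0,p,0)\to0$ as $|p|\to\infty$.

Integration by parts in $a$ and in $b$, respectively, gives
\begin{equation}\label{barrier}
\begin{aligned}
\big(\partial_s+\tfrac12\Delta_p\big)U&=-G_1(p)\int_1^\infty G_b(q)\,\eta(s+1-b)\,db\le0,\\
\big(-\partial_s+\tfrac12\Delta_q\big)U&=-G_1(q)\int_1^\infty G_a(p)\,\eta(s+a-1)\,da\le0.
\end{aligned}
\end{equation}

Next we estimate the gradient. We have $|\nabla G_a|\le Ca^{-3/2}$, $|p|\,|\nabla G_a(p)|\le Ca^{-1}$ and $|q|\,G_b(q)\le Cb^{-1/2}$. Where $\eta(s+a-b)\ne0$ we also have $|s|\le a+b$. On that set,
\[
|z|\,|\nabla G_a(p)|\,G_b(q)\le C\,\frac{a+b}{a^{3/2}b}\le C\big(a^{-3/2}+b^{-3/2}\big).
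\]
Integrating against $\eta(s+a-b)$, and arguing symmetrically in $q$, we get
\begin{equation}\label{grad}
|z|\,\big(|\nabla_pU(z)|+|\nabla_qU(z)|\big)\le C.
\end{equation}

Let $Z=(X_1,\dots,X_5)$. Since $\chi(x_0)\chi(-x_0)=0$, the drift of $U(Z)$ is
\[
X_0\,\partial_sU+\tfrac12\chi(X_0)^2\Delta_pU+\tfrac12\chi(-X_0)^2\Delta_qU+\sum_{i=2}^5X_{i-1}\,\partial_{x_i}U.
\]
The sum of the first three terms is nonpositive for $|X_0|\ge2$, by \eqref{barrier}, and it is bounded for $|X_0|\le2$. The last sum is bounded by \eqref{grad}. So $U(Z(t))-C_1t$ is a supermartingale, with $C_1$ independent of $x$ and $u$. With $c_1=\min_{|z|\le1}U(z)>0$, optional stopping gives
\[
\P\Big(\min_{t\le T_0}|X(t)|\le1\Big)\le\frac{U(Z(0))+C_1T_0}{c_1}.
\]
This is at most $\eps$ if $T_0\le T$ is small and $Z(0)=(0,p,0)$ with $|p|$ large.

Finally put $\kappa=T/T_0\ge1$ and $\tilde X_i(t)=\kappa^iX_i(t/\kappa)$. With the rescaled controller and Brownian motion, $\tilde X$ solves \eqref{chain} with the noise in the equation for $\tilde X_i$ multiplied by $\kappa^{i-1/2}$. Since $|\tilde X(t)|\ge|X(t/\kappa)|$, this system has the required property on $[0,T]$.
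\end{proof}

\begin{Remark}
For $d\ge3$, a pair satisfying \eqref{kalman} has property (b) for every globally Lipschitz $\sigma$ if and only if $\operatorname{rank}B\ge n-2$.

If $\operatorname{rank}B\ge n-2$, then $\dim V^\perp\le2$ in the proof of Proposition \ref{p1}. The operator obtained by adding the two inequalities \eqref{two} then has rank at most two for any $d$. So $V(v)$ is still trapping for every bounded supersolution $v$, and (b) follows as before.

Otherwise choose orthonormal vectors $e_1,e_2,e_3$ orthogonal to $B(\R^m)$, and the noise $|X|\sum_{j=1}^3e_j\,dW_j$. Put $z=(\langle x,e_j\rangle)_{j=1}^3$, $U=(1+|z|^2)^{-1/4}$ and $\ell=|x|(1+|z|^2)^{-1/2}$. For any controller the drift of $U$ is at most $(\frac12|A|\ell-\frac18\ell^2)U\le\frac12|A|^2U$. Hence (c) fails, as in the proof of Theorem \ref{t1}.
\end{Remark}

\section{An example}\label{s7}

Let $W$ be real again, and consider in $\R^2$ the system
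\[
dX_1=u\,dt,\qquad dX_2=aX_1\,dt+\varphi(X_1,X_2)\,dW,
\]
where $a\in\R$ and $\varphi$ is globally Lipschitz. The only proper subspace containing the range of $B$ is the $x_1$-axis. By Theorem \ref{t1}, property (b) holds if and only if $a\ne0$ or $\varphi(\cdot,0)$ is unbounded. If $a\ne0$, $\varphi(0)=0$ and $\varphi$ is $C^{1,\beta}$ near $0$, then by Theorem \ref{t2} every point is steered to the origin, in any time, with probability one.

The class of controllers in Theorem \ref{t2} cannot be reduced to $L^2((0,T)\times\Omega)$. Take $a=1$ and $\varphi=x_1$. For $u\in L^2((0,T)\times\Omega)$, It\^o's formula shows that $X_2(t)e^{-W(t)-t/2}$ is a local martingale. Its supremum over $[0,T]$ is integrable, so it is a martingale. Therefore $X(T)=0$ a.s.\ is impossible when $X_2(0)\ne0$, although \eqref{kalman} holds. This is the obstruction detected by the mean-square criteria of \cite{BQT,Go,LW}.

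\section{Conclusion}

For one Brownian motion and any globally Lipschitz $\sigma$, equation \eqref{eq} is approximately controllable in probability exactly when it has no proper trapping subspace. The Kalman condition therefore suffices, and it also gives almost sure convergence to each equilibrium at every exponential rate. If \eqref{tangent} holds at the equilibrium as well, the equilibrium is reached exactly, with probability one, in any prescribed time. With two Brownian motions both controllability conclusions can fail under the Kalman condition.

We have not decided whether \eqref{tangent} can be dropped from Theorem \ref{t2} when \eqref{kalman} holds. Also, the controllers obtained here depend on $\sigma$ and are not given by an explicit feedback law such as the relay law of \cite{BT}.

\begin{thebibliography}{99}

\bibitem{AZF} W. Ai, J. Zhai, S. Fei, Global finite-time stabilization for a class of stochastic nonlinear systems by dynamic state feedback, \emph{Kybernetika} 49 (2013), 590--600.

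\bibitem{BT} V. Barbu, L. Tubaro, Exact controllability of stochastic differential equations with multiplicative noise, \emph{Systems Control Lett.} 122 (2018), 19--23; arXiv:1711.01139.

\bibitem{BQT} R. Buckdahn, M. Quincampoix, G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in: \emph{Stochastic Partial Differential Equations and Applications VII}, Chapman \& Hall/CRC, 2006, 53--60.

\bibitem{Ce} A. Cesaroni, Lyapunov stabilizability of controlled diffusions via a superoptimality principle for viscosity solutions, \emph{Appl. Math. Optim.} 53 (2006), 1--29.

\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{CPT} J. Cvitani\'c, H. Pham, N. Touzi, Super-replication in stochastic volatility models under portfolio constraints, \emph{J. Appl. Probab.} 36 (1999), 523--545.

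\bibitem{Du} R.M. Dudley, Wiener functionals as It\^o integrals, \emph{Ann. Probab.} 5 (1977), 140--141.

\bibitem{EK} M. Ehrhardt, W. Kliemann, Controllability of linear stochastic systems, \emph{Systems Control Lett.} 2 (1982), 145--153.

\bibitem{Go} D. Goreac, A Kalman-type condition for stochastic approximate controllability, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 183--188.

\bibitem{JK} V. Jurdjevic, I. Kupka, Polynomial control systems, \emph{Math. Ann.} 272 (1985), 361--368.

\bibitem{KYMY} S. Khoo, J. Yin, Z. Man, X. Yu, Finite-time stabilization of stochastic nonlinear systems in strict-feedback form, \emph{Automatica} 49 (2013), 1403--1410.

\bibitem{LW} Q. L\"u, Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975 (2026).

\bibitem{Pe} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

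\bibitem{WYYY} Y. Wang, D. Yang, J. Yong, Z. Yu, Exact controllability of linear stochastic differential equations and related problems, \emph{Math. Control Relat. Fields} 7 (2017), 305--345.

\bibitem{Za} J. Zabczyk, Controllability of stochastic linear systems, \emph{Systems Control Lett.} 1 (1981), 25--31.

\end{thebibliography}

\end{document}
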